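# A simple proof of the ergodic O(1/t) rate of the relaxed customized proximal point algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cai, Gu, He and Yuan proved an ergodic $O(1/t)$ convergence rate for their relaxed customized proximal point algorithm (PPA) for two-block separable convex programming. This note gives a shorter proof. We add the optimality conditions of the two subproblems, sum over the iterations, and recognize the square of the sum of the constraint residuals. No proximal reformulation, monotonicity argument or contraction estimate is used. The proof covers every relaxation factor $\gamma\in(0,2]$, provided that the subproblems have minimizers. One application of the Cauchy–Schwarz inequality then improves the factor $1/(2\gamma(t+1))$ to $1/(2(\gamma t+2))$. This is the constant of Gu and Yang for the abstract relaxed PPA, and we show that it is also optimal for the customized algorithm. When $\gamma<2$ and a saddle point exists, the same computation gives the convergence theorem of Cai et al.

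**Keywords:** Proximal point algorithm, alternating direction method, separable convex programming, over-relaxation, ergodic convergence rate

## 1 Introduction

The proximal point algorithm (PPA, [14, 16]) and the alternating direction method (ADM, [8]) are closely linked. The link is usually explained on the model

$$\min\{F(x)+G(y)\mid Ax+By=b,\ x\in\mathcal X,\ y\in\mathcal Y\}, \tag{1.1}$$

where $F:\mathbb R^{n_1}\to\mathbb R$ and $G:\mathbb R^{n_2}\to\mathbb R$ are convex, $A\in\mathbb R^{m\times n_1}$, $B\in\mathbb R^{m\times n_2}$, $b\in\mathbb R^m$, and $\mathcal X$, $\mathcal Y$ are nonempty closed convex sets. Eckstein and Bertsekas [7] obtained ADM from PPA through the dual of (1.1). Cai, Gu, He and Yuan [3] (see also [4]) applied PPA directly to the optimality conditions of (1.1), with a specially chosen semidefinite matrix, and added the relaxation step of [9]. Their main result, [3, Theorem 5.3], bounds the variational-inequality gap of the averaged iterate by $1/(2\gamma(t+1))$ times a squared initial distance. Here $\gamma\in(0,2)$ is the relaxation factor.

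Related rates appear in [12] for ADM, in [10] for a family of customized PPAs, and in [1, 6] for relaxed ADM, including the endpoint $\gamma=2$. The simplest proof known to us is that of Lu and Yang [13], which treats $\gamma=1$. It recasts the iteration as a proximal inclusion with a block matrix, applies the three-point identity in the associated seminorm, and telescopes. For general $\gamma$, Gu and Yang [11] follow the same pattern for the abstract relaxed PPA, with a continuous monotone mapping and a positive definite matrix. A further estimate leads them to the optimal factor $1/(2(\gamma t+2))$.

Our proof does not follow the distance to a reference point from one iteration to the next. It expresses everything through the constraint residuals $r^0,\dots,r^t$. Summing the optimality conditions produces the quadratic form on the left of

$$\sum_{k}\|r^k\|^2+\gamma\sum_{j<k}(r^j)^Tr^k=\frac\gamma2\Big\|\sum_k r^k\Big\|^2+\frac{2-\gamma}{2}\sum_k\|r^k\|^2, \tag{1.2}$$

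and this identity is just the expansion of the square of a sum. The first term on the right gives the rate. The second gives the condition $\gamma\le2$, the optimal constant, and convergence.

The individual ingredients are known. Our variable $z=\lambda-\beta By$ is, up to conventions, the Douglas–Rachford variable of [7], and it arises from factoring the proximal matrix as in [2]. One-step estimates like Lemma 4.1 are standard [6, 13]. Expressing the cumulative loss of gradient descent through the sum of the gradients is familiar in online linear optimization; see, e.g., [15]. The contribution is the shorter route obtained by combining them. Assuming that the subproblems have minimizers, we give:

1). a short, self-contained proof of [3, Theorem 5.3], valid for $\gamma\in(0,2]$;

2). a two-line derivation of the constant of [11] for this algorithm, and an instance of (1.1) that attains it;

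3). a proof of the convergence theorem [3, Theorem 4.5] from the same inequality, for $\gamma\in(0,2)$ and when a saddle point exists.

Section 2 fixes notation and Section 3 recalls the algorithm. Section 4 proves the two lemmas and deduces convergence, and Section 5 deduces the rate. Section 6 contains two examples, and Section 7 concludes.

## 2 Preliminaries

In this section we introduce the gap function and record two elementary facts. Write $w=(x,y,\lambda)$, $v=(y,\lambda)$ and $\Omega=\mathcal X\times\mathcal Y\times\mathbb R^m$. The Lagrange function of (1.1) and its gap are

$$L(x,y,\lambda)=F(x)+G(y)-\lambda^T(Ax+By-b),\qquad \Gamma(w',w)=L(x',y',\lambda)-L(x,y,\lambda').$$

A point $w^*\in\Omega$ is a saddle point of $L$ exactly when $\Gamma(w^*,w)\le0$ for all $w\in\Omega$, or equivalently $\Gamma(w,w^*)\ge0$ for all $w\in\Omega$. In that case $(x^*,y^*)$ solves (1.1).

The rate in [3] is stated in terms of

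$$\mathcal F(w)=\begin{pmatrix}f(x)-A^T\lambda\\ g(y)-B^T\lambda\\ Ax+By-b\end{pmatrix},\qquad M=\begin{pmatrix}\beta B^TB&-B^T\\-B&\frac1\beta I_m\end{pmatrix},$$

where $f(x)\in\partial F(x)$ and $g(y)\in\partial G(y)$ are arbitrary and $\beta>0$. We need these objects only to translate our result into that form. The convex function $\Gamma(\cdot,w)$ vanishes at $w$ and has the subgradient $\mathcal F(w)$ there, so

$$(w'-w)^T\mathcal F(w)\le\Gamma(w',w). \tag{2.1}$$

Moreover,

$$\|v\|_M^2:=v^TMv=\frac1\beta\|z\|^2,\qquad\text{where } z:=\lambda-\beta By. \tag{2.2}$$

The letter $z$ inherits the decorations of $v$; for instance, $\tilde z^k=\tilde\lambda^k-\beta B\tilde y^k$.

The first fact is the usual optimality condition. If $\tilde u$ minimizes $\varphi+q$ over a convex set $\mathcal U$, with $\varphi$ convex and $q$ differentiable, then

$$\varphi(\tilde u)-\varphi(u)\le\nabla q(\tilde u)^T(u-\tilde u),\quad\forall u\in\mathcal U. \tag{2.3}$$

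To see this, compare $\tilde u$ with $\tilde u+\tau(u-\tilde u)$, use the convexity of $\varphi$, divide by $\tau$, and let $\tau\downarrow0$. The second fact comes from completing a square:

$$s^Td-\frac c2\|s\|^2\le\frac1{2c}\|d\|^2,\quad\forall s,d\in\mathbb R^m,\ c>0. \tag{2.4}$$

## 3 The relaxed customized proximal point algorithm

We now recall Algorithm 2 of [3], allowing also $\gamma=2$.

**Algorithm 1: The relaxed customized PPA for (1.1)**

Fix $\beta>0$, $\gamma\in(0,2]$ and any $v^0=(y^0,\lambda^0)$. For $k=0,1,\dots$, perform two steps.

**Step 1.** Compute $\tilde w^k=(\tilde x^k,\tilde y^k,\tilde\lambda^k)$ from

$$\begin{cases}
\tilde x^k\in\arg\min\{F(x)-(\lambda^k)^TAx+\frac\beta2\|Ax+By^k-b\|^2\mid x\in\mathcal X\},\\[2pt]
\tilde\lambda^k=\lambda^k-\beta(A\tilde x^k+By^k-b),\\[2pt]
\tilde y^k\in\arg\min\{G(y)-(\tilde\lambda^k)^TBy+\frac\beta2\|A\tilde x^k+By-b\|^2\mid y\in\mathcal Y\}.
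\end{cases} \tag{3.1}$$

**Step 2.** Set $v^{k+1}=v^k-\gamma(v^k-\tilde v^k)$, where $\tilde v^k=(\tilde y^k,\tilde\lambda^k)$.

**Remark 3.1.** As in [3], the algorithm presupposes that the minima in (3.1) are attained. Any minimizers may be chosen, and no rank condition is placed on $A$ or $B$.

Denote the constraint residual by $r^k=A\tilde x^k+B\tilde y^k-b$. Subtracting $\beta B\tilde y^k$ from the second line of (3.1) gives $\tilde z^k=z^k-\beta r^k$. Step 2 then gives $z^{k+1}=z^k-\gamma\beta r^k$. Hence

$$\tilde z^k=z^0-\beta\Big(r^k+\gamma\sum_{j<k}r^j\Big). \tag{3.2}$$

## 4 Convergence

This section proves the two lemmas on which everything rests, and then the convergence theorem. The first lemma adds the optimality conditions of the two subproblems.

**Lemma 4.1.** *The iterates of Algorithm 1 satisfy*

$$\Gamma(\tilde w^k,w)\le(r^k)^T(\tilde z^k-z),\quad\forall w\in\Omega. \tag{4.1}$$

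*Proof.* Applying (2.3) to the two subproblems in (3.1) gives

$$F(\tilde x^k)-F(x)\le(\tilde\lambda^k)^TA(\tilde x^k-x),\qquad G(\tilde y^k)-G(y)\le(\tilde\lambda^k-\beta r^k)^TB(\tilde y^k-y).$$

Their sum is

$$L(\tilde x^k,\tilde y^k,\tilde\lambda^k)-L(x,y,\tilde\lambda^k)\le-\beta(r^k)^TB(\tilde y^k-y).$$

Adding the identity $L(\tilde x^k,\tilde y^k,\lambda)-L(\tilde x^k,\tilde y^k,\tilde\lambda^k)=(r^k)^T(\tilde\lambda^k-\lambda)$ gives (4.1). □

The second lemma sums over the iterations.

**Lemma 4.2.** *For an integer $t\ge0$, let $s=r^0+\dots+r^t$. Then*

$$\sum_{k=0}^t\Gamma(\tilde w^k,w)\le s^T(z^0-z)-\frac{\gamma\beta}2\|s\|^2-\frac{(2-\gamma)\beta}2\sum_{k=0}^t\|r^k\|^2,\quad\forall w\in\Omega. \tag{4.2}$$

*Proof.* By (4.1) and (3.2), the left side is at most

$$s^T(z^0-z)-\beta\sum_{k=0}^t\|r^k\|^2-\gamma\beta\sum_{0\le j<k\le t}(r^j)^Tr^k,$$

and the last sum equals $\frac12\|s\|^2-\frac12\sum_{k=0}^t\|r^k\|^2$. □

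We can now recover [3, Theorem 4.5]. It is not needed for the rate.

**Theorem 4.3.** *Suppose that $\gamma\in(0,2)$ and that $L$ has a saddle point on $\Omega$. Then the iterates of Algorithm 1 satisfy:*

*(i) $\lim_{k\to\infty}\|v^k-\tilde v^k\|_M=0$;*

*(ii) every accumulation point of $\{\tilde w^k\}$ is a saddle point, and so yields a solution of (1.1).*

*Proof.* Take $w$ in (4.2) to be a saddle point $w^*$. The left side is then nonnegative, so (2.4) gives

$$\frac{(2-\gamma)\beta}{2}\sum_{k=0}^t\|r^k\|^2\le\frac{\|z^0-z^*\|^2}{2\gamma\beta}\quad\text{for every } t.$$

Thus $r^k\to0$. This proves (i), because $\|v^k-\tilde v^k\|_M^2=\beta\|r^k\|^2$ by (2.2).

Let a subsequence of $\{\tilde w^k\}$ converge to $w^\infty$, which lies in the closed set $\Omega$. Along it $\tilde z^k$ converges, so the right side of (4.1) tends to zero. Finite convex functions are continuous, and hence $\Gamma(w^\infty,w)\le0$ for all $w\in\Omega$. This proves (ii). □

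**Remark 4.4.** The proof in [3] also uses a saddle point, whose existence is inferred there from the solvability of (1.1). That inference needs a constraint qualification, and Section 6.2 shows that solvability alone does not imply (i). The next section uses neither assumption.

## 5 Convergence rate

We first prove the main theorem of [3], with the stronger Lagrangian gap inserted between its two sides.

**Theorem 5.1.** *Let $\{\tilde w^k\}$ be generated by Algorithm 1 with $\gamma\in(0,2]$. For an integer $t\ge0$, put $\bar w_t=\frac1{t+1}\sum_{k=0}^t\tilde w^k$. Then $\bar w_t\in\Omega$ and, for every choice of the subgradients in $\mathcal F(w)$,*

$$(\bar w_t-w)^T\mathcal F(w)\le\Gamma(\bar w_t,w)\le\frac{\|v-v^0\|_M^2}{2\gamma(t+1)},\quad\forall w\in\Omega. \tag{5.1}$$

*Proof.* The set $\Omega$ is convex, so $\bar w_t\in\Omega$. The first inequality is (2.1). For the second, use the convexity of $\Gamma(\cdot,w)$, drop the last term of (4.2), and apply (2.4) and (2.2):

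$$(t+1)\Gamma(\bar w_t,w)\le s^T(z^0-z)-\frac{\gamma\beta}2\|s\|^2\le\frac{\|z^0-z\|^2}{2\gamma\beta}=\frac{\|v-v^0\|_M^2}{2\gamma}.\qquad\square$$

Keeping the dropped term gives the optimal constant.

**Theorem 5.2.** *In the setting of Theorem 5.1,*

$$(\bar w_t-w)^T\mathcal F(w)\le\Gamma(\bar w_t,w)\le\frac{\|v-v^0\|_M^2}{2(\gamma t+2)},\quad\forall w\in\Omega. \tag{5.2}$$

*Proof.* The Cauchy–Schwarz inequality gives $\sum_{k=0}^t\|r^k\|^2\ge\|s\|^2/(t+1)$. By (4.2), the preceding proof therefore applies with $\gamma\beta$ replaced by $\gamma\beta+\frac{(2-\gamma)\beta}{t+1}=\frac{\beta(\gamma t+2)}{t+1}$. □

In particular, on any compact $\mathcal D\subset\Omega$ the gap $\sup_{w\in\mathcal D}(\bar w_t-w)^T\mathcal F(w)$ is bounded above by $O(1/t)$. This is the sense in which [3] states the rate. It does not give the same rate for the KKT residual; see [5].

**Remark 5.3.** The simplification lies in the derivation. Since $z^{t+1}=z^0-\gamma\beta s$, inequality (4.2) is equivalent to the usual telescoped estimate with no term discarded. Compared with the earlier proofs, three things are saved.

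- The iteration is never recast as a proximal inclusion or variational inequality. This removes the block-matrix verification in [3, (4.3)] and [13, Lemma 3], which is also needed before the abstract argument of [11] can be used.
- The three-point identity and the telescoping of distances are replaced by one expansion of $\|s\|^2$. Relaxation costs nothing, since $\gamma$ is only the coefficient of the cross terms. In contrast, [13, Theorem 1] covers only $\gamma=1$, and [3, Lemma 5.2] needs additional identities relating $v^k$, $\tilde v^k$ and $v^{k+1}$.
- The optimal constant comes from the same completed square as the basic one. The proof of [11, Theorem 5.1] uses the Cauchy–Schwarz and triangle inequalities, followed by a scalar minimization in two cases.

## 6 Examples

The two examples below show that the constant in Theorem 5.2 cannot be lowered and that the saddle point assumption in Theorem 4.3 cannot simply be dropped.

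### 6.1 The constant is attained

The extremal example in [11] is a general variational inequality and is not presented as an instance of (1.1). We adapt its idea of keeping the residual constant. Fix $t\ge0$, $\beta>0$ and $\gamma\in(0,2]$, and consider the scalar problem

$$\min\{0\mid x+y=0,\ x\in\{0\},\ y\in[-1,1]\},$$

for which the origin is a saddle point. Start from $y^0=0$ and $\lambda^0=\beta(\gamma t+1)$.

Here $\tilde x^k=0$ and $\tilde\lambda^k=z^k$, and $\tilde y^k$ is the projection of $z^k/\beta$ onto $[-1,1]$. By induction, $z^k=\beta(\gamma(t-k)+1)\ge\beta$ and $\tilde y^k=r^k=1$ for $0\le k\le t$. Hence $\bar w_t=(0,1,\beta(\gamma t+2)/2)$.

At $w=(0,1,0)$ we have $\mathcal F(w)=(0,0,1)$ and $\|v-v^0\|_M^2=\beta(\gamma t+2)^2$. All three members of (5.2) therefore equal $\beta(\gamma t+2)/2$.

### 6.2 A solvable problem on which assertion (i) fails

Let $\mathcal X=\{x\in\mathbb R^3\mid x_1\ge0,\ x_3\ge0,\ x_1x_3\ge x_2^2\}$ and $\mathcal Y=\mathbb R$. Take $F=0$, $G(y)=y$, $Ax=(x_1,x_2)$, $By=(0,-y)$ and $b=0$. The feasible points are those with $x_1=x_2=y=0$ and $x_3\ge0$, and all of them are optimal. Choose $\gamma\in(0,1)$, $y^0=0$ and $\lambda^0=(1,0)$.

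The $x$-subproblem minimizes $\|Ax-z^k/\beta\|^2$ over $\mathcal X$. If $z_1^k>0$, its minimum is attained with $A\tilde x^k=z^k/\beta$, so $\tilde\lambda^k=0$. The $y$-subproblem then gives $\tilde x_2^k-\tilde y^k=1/\beta$. Thus $r^k=(z_1^k,1)/\beta$ and $z_1^{k+1}=(1-\gamma)z_1^k>0$.

By induction all the iterates exist, and $\|v^k-\tilde v^k\|_M^2=\beta\|r^k\|^2\ge1/\beta$ for every $k$.

## 7 Conclusions

Whenever the relaxed customized PPA is well defined, its ergodic rate for $\gamma\in(0,2]$ follows from the optimality conditions of its two subproblems and the expansion (1.2) of a square. The same inequality gives the optimal constant. When $\gamma<2$ and a saddle point exists, it also shows that the residuals vanish and that every accumulation point is a saddle point.
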